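# Exact minimax risk and sharp adaptation in orthogonal series modal regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the asymptotic minimax integrated squared error of nonparametric modal regression, including its constant. The modal function lies in an ellipsoid of order $s>0$ in a cosine, Legendre or similar basis on a cube. The heteroscedastic error density has a well-separated mode and lies in a Sobolev ball of order $r>5/2$ around a reference density. Its dependence on the covariate is Hölder continuous, with an exponent that the lower bound requires to be small. The risk is an explicit multiple of $n^{-1/\Lambda}$, where $\Lambda=1+3/(2r-3)+1/(2s)$. It is attained by a series estimator that gives each coefficient its own bandwidth and uses a filter different from Pinsker's. A single data-driven estimator attains the constant without knowing the smoothness orders, the radii, the reference density or the design density. For the same error class, we also prove an oracle inequality with leading constant $1+o(1)$ for selecting among polynomially many arbitrary modal regression estimators. Its remainder is optimal up to a logarithmic factor.

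**Keywords:** modal regression; orthogonal series; Pinsker bound; sharp adaptation; bandwidth selection; oracle inequality

## 1. Introduction

Modal regression describes a response through its most likely value given the covariates. For skewed or heavy-tailed data, this value can be more informative than a conditional mean or quantile. It is also harder to estimate, because it depends on the derivative of a conditional density. An estimator must smooth in both the response and the covariate, and the two kinds of smoothing interact.

Linear models for the mode were studied by Lee [1], Kemp and Santos Silva [2], and Yao and Li [3]. More flexible methods use local polynomials [4], kernel density estimates [5], quantile regression [6], empirical risk minimization [7], or B-splines [8]. Our starting point is the work of Wang and Zhao [9], who maximize a kernel criterion with bandwidth $h$ over the span of $k$ orthonormal functions. They obtain the $L^2$ error bound $O_p(\sqrt{k/(nh^3)}+h^2+k^{-s})$ and compare their method numerically with splines and local polynomials.

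Two questions lie behind such comparisons. The first is how small the error of any method can be. Competing methods may share a rate, so a full answer must include the constant. For mean regression, the answer comes from Pinsker's theorem [10] and its adaptive heteroscedastic versions [11, 12]. Efromovich [13] treats general regular conditional models, where the constant involves Fisher information. The mode of an unknown density is not a regular parameter, and these results do not cover it. For a single density, minimax rates for the mode are known [14–16], and Klemelä [15] showed that adapting to unknown smoothness costs a logarithmic factor.

The second question is how to choose $h$ and $k$. No fixed loss function elicits the mode [17], so ordinary cross-validation has no direct counterpart. Yao and Xiang [4] raised this problem, and practical rules appear in [8, 18]. The rule used in [8, 9] counts the responses in a band of given width. At the population level, it targets the midpoint of the best interval of that width [19], which generally differs from the mode under skewness. We know of no published exact minimax constant for nonparametric modal regression in $L^2$, and of no selection rule with a sharp oracle inequality for that loss.

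We answer both questions for the classes defined in Section 4. Theorems 1 and 2 identify the minimax risk and show that one estimator attains it for all smoothness orders and radii. Thus adaptation, which changes the rate for a single mode, does not even change the constant for a modal curve. Theorem 3 gives a rule that selects nearly as well as an oracle from a list of arbitrary estimators.

Several tools are borrowed. The kernel is the one used in sharp pointwise estimation on Sobolev classes [20, 21]. The lower bound uses hardest one-dimensional subproblems [22] and the van Trees inequality [23]. The pairwise comparison rule is Goldenshluger's [24, Section 3.4], and we combine it with Lepski's method [25] and the median of means [26]. The new ingredients are:

- the explicit saddle point for the two simultaneous smoothness constraints;
- a family of conditional densities whose modes realize this saddle point;
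- an iteration that reduces modal estimation and validation to linear problems without a first-order loss.

Section 2 introduces the model and the risk formula. Section 3 describes the algorithm and the selection rule. Section 4 states the conditions and theorems. Section 5 gives examples, and Section 6 concludes. The proofs are in Appendix A.

## 2. Modal regression and weighted orthogonal series

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with

$$Y_i=m(X_i)+\epsilon_i .$$

The covariate has density $p$ on $\mathcal X=[0,1]^d$. Given $X=x$, the error has density $g(t\mid x)$ with unique mode zero, and $Y$ has density $f(y\mid x)=g(y-m(x)\mid x)$. We identify the law of an observation with $P=(p,m,g)$. For functions of two arguments, primes denote derivatives in the first. The height and curvature of the peak are

$$v(x)=g(0\mid x),\qquad a(x)=-g''(0\mid x).$$

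Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal X)$. Let $(\psi_j)_{j\ge1}$ be an orthonormal basis, and put $\theta_j=\langle m,\psi_j\rangle$. For $F\in L^2(\mathbb R)$ with Fourier transform $\mathcal FF(\omega)=\int F(t)e^{-i\omega t}dt$, define

$$|F|_r^2=\frac1{2\pi}\int|\omega|^{2r}|\mathcal FF(\omega)|^2d\omega .$$

For integer $r$, this equals $\int(F^{(r)})^2$.

Given $s>0$ and $r>5/2$, set

$$\kappa=\frac3{2r},\qquad q=\frac{\kappa}{1-\kappa}=\frac3{2r-3},\qquad \Lambda=1+q+\frac1{2s},\qquad c_r=\frac1{2r\sin(\pi\kappa)} .$$

For $0\le t\le1$, define

$$z(t)=\frac{\kappa+\sqrt{\kappa^2+4(1-\kappa)t^{2s}}}2,\qquad \lambda(t)=1-\frac{t^{2s}}{z(t)} .$$

The filter $\lambda$ decreases from $1$ to $0$, while $z$ increases from $\kappa$ to $1$. They satisfy

$$z=1-\lambda+\kappa\lambda,\qquad (1-\lambda)z=t^{2s}. \tag{2.1}$$

For a real cutoff $k>1$ and a base bandwidth $h>0$, the coefficient with index $j<k$ receives the weight and bandwidth

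$$\lambda_j=\lambda(j/k),\qquad h_j=h(\lambda_jz_j)^{-1/(2r-3)},\qquad\text{where } z_j=z(j/k). \tag{2.2}$$

We use the kernel $K_r$ with $\mathcal FK_r(\omega)=(1+|\omega|^{2r})^{-1}$, and the kernel $K_\infty(t)=\sin t/(\pi t)$.

Let $\rho$ be the limiting density of $k^{-1}\sum_{j\le k}\psi_j^2$, as specified in Condition 1 below. Put

$$J=\int_0^1\lambda^{2+q}z^q\,dt,\qquad \sigma^2=\frac{v}{p\,a^{2+2q}},\qquad D(P)=\int_{\mathcal X}\sigma^2\rho .$$

For squared radii $Q$ and $L$ of the two smoothness classes, the minimax risk will be

$$\boxed{\,R_n(P)=\Lambda\left\{(1-\kappa)\,c_rJ\,(2sQ)^{1/(2s)}\Big(\frac{c_rL}{q}\Big)^{q}\,\frac{D(P)}n\right\}^{1/\Lambda}.} \tag{2.3}$$

## 3. Estimation algorithm and hyperparameter selection

Let $N=\lceil\ln n\rceil$, $n_0=\lfloor n/N^2\rfloor$ and $\eta=\exp(-\sqrt{\ln n})$. We take $n$ large enough that all groups below are nonempty. Divide the sample into a preliminary block, training blocks $\mathcal T_1,\dots,\mathcal T_N$, and validation blocks $\mathcal V_1,\dots,\mathcal V_N$. Every block has size $n_0$ except $\mathcal T_N$, which contains the remaining $n(1-o(1))$ observations. Ties are broken by a fixed rule.

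### 3.1. The iterated series algorithm

Partition $\mathcal X$ into cubes of side $b_0=1/\lceil n^{1/(2d+8)}\rceil$. From the preliminary block, compute the histogram $\hat p$. Also compute the Gaussian kernel estimate $\hat f(\cdot\mid x)$, with bandwidth $b_0$, from the responses in the cube containing $x$. It is zero for an empty cube.

Let $\bar m(x)$ maximize $\hat f(\cdot\mid x)$ over $n^{-1}\mathbb Z\cap[-N,N]$, and put $\hat a(x)=-\hat f''(\bar m(x)\mid x)$. Values of $\hat p$ or $\hat a$ below $1/N$ are replaced by $1/N$.

Start from $m^{(0)}=\bar m$. Round $\nu=1,\dots,N$ uses the pilot $\tilde m=m^{(\nu-1)}$. For a kernel $K$ and a positive bandwidth function $b$, define

$$Z_i(K,b)=-\frac{1}{b(X_i)^2\,\hat a(X_i)\,\hat p(X_i)}\,K'\!\left(\frac{Y_i-\tilde m(X_i)}{b(X_i)}\right).$$

Weighted averages of these scores give a Newton correction to $\tilde m$.

**Series step:** For each $(s,r,k,h)$ in the grid below, compute

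$$\hat m_{s,r,k,h}=\sum_{j<k}\lambda_j\left\{\langle\tilde m,\psi_j\rangle+\frac1{|\mathcal T_\nu|}\sum_{i\in\mathcal T_\nu}\psi_j(X_i)\,Z_i\big(K_r,\ h_j\hat a^{2/(2r-3)}\big)\right\}\psi_j . \tag{3.1}$$

The grid consists of the $N^8$ points for which each of $s$, $r-5/2$, $\ln k$ and $-\ln h$ belongs to $\{1/N,2/N,\dots,N\}$.

**Selection step:** Choose one candidate by the rule of Section 3.2. Project its value at each $x$ onto $[\bar m(x)-\eta,\bar m(x)+\eta]$, and call the result $m^{(\nu)}$.

The final estimator is $\hat m=m^{(N)}$. It depends only on the data and the basis.

### 3.2. Selection of hyperparameters

Let $m_1,\dots,m_M$ be the candidates. Which of two candidates is closer to $m$ is determined by one linear functional of $m$. Such a functional can be estimated with a much smaller bandwidth than the whole curve.

Split $\mathcal V_\nu$ into $N^2$ groups of size $\lfloor n_0/N^2\rfloor$. For $\|u\|=1$ and $h\in\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$, let $\hat\mu_h(u)$ be $\langle u,\tilde m\rangle$ plus a median of the group means of $u(X_i)Z_i(K_\infty,h)$. Put $\Gamma(h)=N^3(nh^3)^{-1/2}$. Let $\hat\mu(u)=\hat\mu_{\hat h}(u)$, where $\hat h$ is the largest grid value $h$ such that

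$$|\hat\mu_h(u)-\hat\mu_{h'}(u)|\le4\Gamma(h')\quad\text{for all grid values }h'\le h .$$

With $u_{ij}=(m_j-m_i)/\|m_j-m_i\|$, set

$$\hat W_{ij}=\hat\mu(u_{ij})-\Big\langle u_{ij},\frac{m_i+m_j}2\Big\rangle,\qquad \hat\imath=\arg\min_i\max_j\hat W_{ij}. \tag{3.2}$$

Here $\hat W_{ij}=0$ if $m_i=m_j$.

The same procedure tunes any other method. Compute its candidates once from the union of the training blocks. Then run the $N$ rounds with this fixed list in place of (3.1), and report the index $\hat\imath$ chosen in the last round. We call this *iterated validation*.

## 4. Asymptotic properties

We use the following conditions.

**Condition 1.** *The basis has three properties.*

*(a) The supremum norm and the Lipschitz constant of $\psi_j$ grow at most polynomially in $j$.*

*(b) There is a probability density $\rho$ such that $k^{-1}\sum_{j\le k}\int u\psi_j^2\to\int u\rho$ for every continuous $u$.*

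*(c) For every continuous $\sigma>0$ and every $\zeta>0$, there is a Lipschitz function $w$ with $|w|\le\sigma$ and $\int w^2\rho\ge(1-\zeta)\int\sigma^2\rho$, such that $\sup_j\|w\psi_j\|_\infty<\infty$ and $w\psi_j\in\operatorname{span}\{\psi_i:i\le j+o(j)\}$.*

**Condition 2.** *For constants $A\ge1$ and $0<\alpha\le1$, the functions $p,m,g,g',g''$ are bounded in absolute value by $A$. They are $\alpha$-Hölder with constant $A$, jointly in their arguments. Moreover, $p\ge1/A$ and*

$$g(0\mid x)-g(t\mid x)\ge\min(t^2,1)/A\quad\text{for all }t,x .$$

**Condition 3.** *For some $r>5/2$ and $L>0$,*

$$\int_{\mathcal X}|g(\cdot\mid x)-g_0(\cdot\mid x)|_r^2\,dx\le L,$$

*where $g_0$ is a fixed conditional density with $\int_{\mathcal X}|g_0(\cdot\mid x)|_r^2dx<\infty$.*

**Condition 4.** *For some $s>0$ and $Q>0$, $\sum_jj^{2s}\theta_j^2\le Q$.*

Condition 1 holds for the tensor-product cosine and Legendre bases ordered by total degree (Lemma 1). For these bases, $\rho=1$ and $\rho(x)=\prod_i\{\pi^2x_i(1-x_i)\}^{-1/2}$, respectively. Condition 2 makes the mode identifiable and keeps $v$ and $a$ away from zero. It allows skewness, secondary peaks and errors without moments.

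Condition 3 controls smoothness in the response only, and only on average over $x$. Its centre $g_0$ is not supplied to the estimator. Condition 4 is the ellipsoid version of the approximation condition in [9]. Since $j$ counts basis functions, $s$ corresponds to $sd$ derivatives in dimension $d$.

Let $\mathcal P$ be the set of laws satisfying Conditions 2–4 with given $(A,\alpha,g_0,r,L,s,Q)$.

**Theorem 1 (Minimax lower bound).** *Suppose that Condition 1 holds, and fix $s,r,Q,L,g_0$. Assume that $P_0=(p_0,0,g_0)$ satisfies Condition 2 for some design density $p_0$ and some constants. Then there are $A_*<\infty$ and $\alpha_*>0$ such that, whenever $A\ge A_*$ and $\alpha\le\alpha_*$,*

$$\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_{P\in\mathcal P}\frac{E_P\|\check m-m\|^2}{R_n(P)}\ge1 .$$

*The infimum is over all estimators. The bound remains valid if $p=p_0$ is known.*

**Theorem 2 (Sharp adaptation).** *Suppose that Condition 1 holds. For every fixed $(A,\alpha,g_0,r,L,s,Q)$ with $r>5/2$ and $s>0$, the estimator of Section 3.1 satisfies*

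$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\frac{E_P\|\hat m-m\|^2}{R_n(P)}\le1 .$$

*In particular, under the assumptions of Theorem 1, the normalized minimax risk converges to one and $\hat m$ attains it.*

The last theorem requires neither a basis nor an ellipsoid condition on $m$.

**Theorem 3 (Oracle inequality).** *Suppose that Conditions 2 and 3 hold. Let $m_1,\dots,m_M\in L^2(\mathcal X)$ be arbitrary estimators computed from the training blocks, with $\ln M\le(\ln n)^{3/2}$. For all large $n$, with probability at least $1-1/n$, iterated validation satisfies*

$$\|m_{\hat\imath}-m\|\le(1+C\eta^\alpha)\min_i\|m_i-m\|+C\left(\frac{\ln^6n}{n}\right)^{(2r-3)/(4r)} .$$

*The constant $C$ and the threshold for $n$ depend only on $d,A,\alpha,g_0,r,L$.*

*Conversely, let $g_0$ be as in Theorem 1, with $A$ sufficiently large and $\alpha$ sufficiently small. There is $c>0$ such that, for every large $n$, some pair of constant candidates has the following property. For every selection rule, there is a law satisfying Conditions 2 and 3 under which $\min_i\|m_i-m\|=0$, but the selected candidate has error at least $cn^{-(2r-3)/(4r)}$ with probability at least $1/4$.*

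## 5. Examples

### 5.1. Rates and tuning

Optimizing the bound in [9] gives squared error of order $n^{-4s/(7s+2)}$. This is the order of (2.3) at $r=7/2$. At $r=4$, Theorem 2 gives the smaller order $n^{-10s/(16s+5)}$. The assumptions are not nested: [9] uses four continuous derivatives near the mode, whereas Condition 3 is global and Condition 2 includes continuity in $x$.

The candidate list in Theorem 3 may contain the series, spline and local polynomial fits compared in [9], each on a fine tuning grid. The squared remainder has order $n^{-1/(1+q)}$ up to logarithms, which is polynomially smaller than $R_n$ for every $s$. Whenever the best candidate's error dominates the remainder, the ratio of the selected error to the best error tends to one in probability.

### 5.2. Weights, bandwidths and design

As $r\to\infty$, the filter $\lambda(t)$ tends to Pinsker's filter $1-t^s$. For finite $r$, it shrinks less at the same relative index. Table 1 evaluates (2.2) in one case.

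**Table 1.** Weights and bandwidths for $s=2$ and $r=7/2$.

| $j/k$ | 0 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Pinsker's weight | 1 | 0.750 | 0.438 | 0.190 |
| $\lambda_j$ | 1 | 0.875 | 0.542 | 0.240 |
| $h_j/h$ | 1.236 | 1.230 | 1.279 | 1.483 |

The design enters (2.3) only through $D(P)$. For the cosine basis, the Cauchy–Schwarz inequality shows that $D(P)$ is minimized by

$$p(x)\propto g(0\mid x)^{1/2}\,|g''(0\mid x)|^{-2r/(2r-3)} .$$

More observations should therefore be placed where the peak is flat.

## 6. Conclusions and discussion

On the classes of Theorem 1, modal regression has an explicit minimax constant, and an orthogonal series method attains it adaptively. Orthogonality is essential to the argument. It distributes both the smoothness of the curve and the smoothness of the error density over the same coefficients, so the two biases can be balanced one coefficient at a time.

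The results have three limitations. First, the lower bound uses heteroscedastic alternatives, so it does not apply when the errors are known to be independent of the covariate. Second, the restriction $r>5/2$ keeps the curvature stable under the least favourable perturbations, and rougher densities are not covered. Third, the sample splitting and thresholds are chosen for asymptotic analysis, and we make no claim about their performance in small samples.

## Appendix A

### A.1. Preliminaries

Throughout, $n$ is large, and $C,c>0$ are constants that do not depend on $n$. In Section A.2, all bounds are uniform over the class considered.

The substitution $y=\omega^{2r}$ and the beta integral give

$$\frac1{2\pi}\int\frac{\omega^2d\omega}{1+|\omega|^{2r}}=c_r,\qquad \frac1{2\pi}\int\frac{\omega^2d\omega}{(1+|\omega|^{2r})^2}=(1-\kappa)c_r,\qquad \frac1{2\pi}\int\frac{|\omega|^{2r+2}d\omega}{(1+|\omega|^{2r})^2}=\kappa c_r. \tag{A.1}$$

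Let $\Phi=\lambda^{2+q}z^q$. By (2.1),

$$t\lambda'(t)=-\frac{2s(1-\lambda)z}{2z-\kappa},\qquad \frac{d\Phi}{d\lambda}=\lambda^{1+q}z^{q-1}\,\frac{2z-\kappa}{1-\kappa}.$$

Since $J=-\int_0^1t\Phi'(t)dt$, it follows that

$$\int_0^1(1-\lambda)\lambda^{1+q}z^q\,dt=\frac{(1-\kappa)J}{2s},\qquad \int_0^1\lambda^{1+q}z^q\,dt=(1-\kappa)J\Lambda. \tag{A.2}$$

Put $T=R_n(P)/\Lambda\asymp n^{-1/\Lambda}$. Define $k_n$ and $h_n$ by the first two equations below. The third then follows from (2.3):

$$Qk_n^{-2s}=\frac T{2s},\qquad c_rLh_n^{2r-3}=qT,\qquad \frac{(1-\kappa)c_rJD(P)k_n}{nh_n^3}=T. \tag{A.3}$$

Both $k_n$ and $1/h_n$ have the order of a positive power of $n$, and both are $o(n)$.

For a bounded, piecewise continuous $\Psi$, Condition 1(b) and approximation by step functions give

$$\frac1k\sum_{j<k}\Psi(j/k)\int u\psi_j^2\longrightarrow\int_0^1\Psi\,\int u\rho . \tag{A.4}$$

By the Arzelà–Ascoli theorem, the convergence is uniform over bounded equicontinuous families of functions $u$.

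**Lemma 1.** *The tensor-product cosine and Legendre bases, ordered by total degree, satisfy Condition 1.*

*Proof.* Part (a) is immediate for cosines. The normalized Legendre polynomial of degree $l$ is bounded by $\sqrt{2l+1}$, and Markov's inequality bounds its derivative.

In one dimension, $\psi_j^2\,dx$ converges weakly to the uniform or arcsine law. This follows from the Riemann–Lebesgue lemma and, for Legendre polynomials, Laplace's formula [27, Theorem 8.21.2]. Among the first $k$ multi-indices, the proportion having a coordinate below any fixed bound tends to zero. This gives (b).

For (c), choose a continuous $\sigma_1$, compactly supported in the open cube, with $0\le\sigma_1<\sigma$ and $\int\sigma_1^2\rho>(1-\zeta)\int\sigma^2\rho$. Approximate it uniformly by a cosine polynomial $w$ or, in the Legendre case, by a polynomial $w$ divisible by $\prod_ix_i(1-x_i)$. The univariate normalized Legendre polynomials are bounded by $C\{x(1-x)\}^{-1/4}$ [27, Theorem 7.3.3]. Thus $w\psi_j$ is uniformly bounded in both cases. Finally, multiplication by $w$ raises the total degree by a bounded amount, and there are $(1+o(1))l^d/d!$ multi-indices of total degree at most $l$. □

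### A.2. The upper bounds

**Lemma 2.** *Under Condition 2, with probability at least $1-n^{-2}$,*

$$\|\bar m-m\|_\infty+\|\hat a-a\|_\infty+\|\hat p-p\|_\infty\le\eta. \tag{A.5}$$

*Proof.* The functions $p,f,f''$ are bounded and $\alpha^2$-Hölder. Before truncation, $\hat p$, $\hat p\hat f$ and $\hat p\hat f''$ are averages of $n_0$ independent terms bounded by $Cb_0^{-d-3}$. Their means are within $Cb_0^{\alpha^2}$ of $p$, $pf$ and $pf''$.

Apply Hoeffding's inequality and a union bound over the cubes and grid points. With the stated probability, all deviations are at most $Nb_0^{-d-3}n_0^{-1/2}\le CN^2b_0$. Hence $\hat p,\hat f,\hat f''$ have errors $O(n^{-c})$ at all grid points.

The grid contains a point within $1/n$ of $m(x)$, so the separation in Condition 2 gives $|\bar m-m|=O(n^{-c/2})$. Hölder continuity of $g''$ then gives $|\hat a-a|=O(n^{-c\alpha/2})$. These errors are $o(\eta)$, and the truncation at $1/N$ is inactive. □

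We now condition on a preliminary block for which (A.5) holds. The projection in the selection step then cannot increase the error at any point, and every pilot satisfies $\|\tilde m-m\|_\infty\le2\eta$. Lemmas 3–5 are also conditional on the pilot, which is independent of the current blocks.

Define the linearization error

$$e(x)=\tilde m(x)-m(x)+\frac{p(x)\,g'(\tilde m(x)-m(x)\mid x)}{\hat p(x)\hat a(x)} .$$

We have $|g'(t\mid x)+a(x)t|\le A|t|^{1+\alpha}$ and $pa/(\hat p\hat a)=1+O(\eta)$. Therefore

$$\|e\|\le C\eta^\alpha\|\tilde m-m\|. \tag{A.6}$$

For a function $\ell$ bounded away from zero and infinity, a kernel $K$ from Section 2, and $u\in L^2(\mathcal X)$, put

$$G(t,x)=\frac{p(x)\,g(\tilde m(x)-m(x)+\ell(x)t\mid x)}{\hat p(x)\hat a(x)\ell(x)},\qquad G_u=\int G(\cdot,x)u(x)\,dx,$$

$$B_h(F)=\frac1{2\pi}\int i\omega\{\mathcal FK(h\omega)-1\}\mathcal FF(\omega)\,d\omega .$$

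Scaling and the Cauchy–Schwarz inequality give

$$|G(\cdot,x)|_r^2=\Big(\frac p{\hat p\hat a}\Big)^2\ell^{2r-3}|g(\cdot\mid x)|_r^2,\qquad |B_h(F)|^2\le h^{2r-3}|F|_r^2\,\frac1{2\pi}\int|\omega|^{2-2r}\{1-\mathcal FK(\omega)\}^2d\omega. \tag{A.7}$$

**Lemma 3.** *Under Conditions 2 and 3, for every $h>0$,*

$$\langle u,\tilde m\rangle+E\{u(X_i)Z_i(K,h\ell)\}=\langle u,m+e\rangle+B_h(G_u),$$

$$E\{u(X_i)^2Z_i(K,h\ell)^2\}\le\frac{1+C\eta}{h^3}\int(K')^2\int\frac{u^2v}{pa^2\ell^3}.$$

*Proof.* By (A.7) and the boundedness of $g$, the map $x\mapsto G(\cdot,x)$ is square integrable with values in the Sobolev space $H^r(\mathbb R)$. A change of variables and Plancherel's identity give

$$E\{uZ_i\}=-h^{-2}\int K'(t/h)G_u(t)\,dt=\frac1{2\pi}\int i\omega\,\mathcal FK(h\omega)\,\mathcal FG_u(\omega)\,d\omega=G_u'(0)+B_h(G_u).$$

The map $F\mapsto F'(0)$ is continuous on $H^r$, and $G'(0,x)=(m+e-\tilde m)(x)$. This proves the first statement. The second follows from $f(y\mid x)\le v(x)$, the same change of variables, and (A.5). □

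Write $\delta_n=(N^6/n)^{(1-\kappa)/2}$.

**Lemma 4.** *Suppose that Conditions 2 and 3 hold and $\ln M\le(\ln n)^{3/2}$. Given candidates independent of $\mathcal V_\nu$, with probability at least $1-n^{-2}$ the rule (3.2) satisfies*

$$\|m_{\hat\imath}-m\|\le\min_i\|m_i-m\|+C\eta^\alpha\|\tilde m-m\|+C\delta_n .$$

*Proof.* Apply Lemma 3 with $K=K_\infty$, $\ell=1$ and $\|u\|=1$. We have $|G_u|_r^2\le\int|G(\cdot,x)|_r^2dx\le C$, so (A.7) gives $|B_h(G_u)|\le C_1h^{r-3/2}$.

Each group mean has variance at most $CN^4/(nh^3)$. It therefore deviates from its expectation by more than $\Gamma(h)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-N^2/8}$. A union bound shows that, with probability at least $1-n^{-2}$,

$$|\hat\mu_h(u_{ij})-\langle u_{ij},m+e\rangle|\le C_1h^{r-3/2}+\Gamma(h)\quad\text{for all }i,j,h .$$

Let $h_*$ be the largest grid value with $C_1h^{r-3/2}\le\Gamma(h)$. Then $h_*\asymp(N^3/\sqrt n)^{1/r}$ and $\Gamma(h_*)\le C\delta_n$. For $h\le h_*$, the error above is at most $2\Gamma(h)$. Hence $\hat h\ge h_*$, and comparison with $\hat\mu_{h_*}$ gives

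$$|\hat\mu(u_{ij})-\langle u_{ij},m\rangle|\le6\Gamma(h_*)+\|e\|=:\delta .$$

Thus $\hat W_{ij}$ is within $\delta$ of

$$W_{ij}=\frac{\|m_i-m\|^2-\|m_j-m\|^2}{2\|m_i-m_j\|},$$

which we interpret as zero if $m_i=m_j$. Let $i_*$ index a best candidate. Since $W_{i_*j}\le0$ for all $j$, we have $\max_j\hat W_{\hat\imath j}\le\delta$ and hence $W_{\hat\imath i_*}\le2\delta$. Consequently,

$$\|m_{\hat\imath}-m\|^2-\|m_{i_*}-m\|^2\le4\delta\big(\|m_{\hat\imath}-m\|+\|m_{i_*}-m\|\big).$$

It follows that $\|m_{\hat\imath}-m\|\le\|m_{i_*}-m\|+4\delta$. Now use (A.6). □

**Lemma 5.** *Suppose that Conditions 1–4 hold. Round $(s,r,k_n,h_n)$ up to a grid point $(s',r',k,h)$. In round $\nu$,*

$$\{E\|\hat m_{s',r',k,h}-m\|^2\}^{1/2}\le(1+o(1))\{nR_n(P)/|\mathcal T_\nu|\}^{1/2}+C\eta^\alpha\|\tilde m-m\| .$$

*Proof.* Each rounded parameter is $1+o(1)$ times the original one. In this proof, $\lambda_j,z_j,h_j$ refer to the rounded parameters, and $\kappa'=3/(2r')$. Take $K=K_{r'}$ and $\ell=\hat a^{2/(2r'-3)}$. The factor $(p/\hat p\hat a)^2\ell^{2r-3}$ in (A.7) is then $1+o(1)$ uniformly in $x$.

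*Bias.* Write $g=g_1+g_2$, where $g_2$ is obtained from $g_0$ by keeping only the frequencies $|\omega|\le h^{-1/2}$. By Condition 3 and dominated convergence,

$$\int|g_1(\cdot\mid x)|_r^2dx\le L+o(1),\qquad \int|g_2(\cdot\mid x)|_{r+1}^2dx\le C/h .$$

Split $G_{\psi_j}=G_{1j}+G_{2j}$ accordingly. Parseval's identity in $x$ and scaling yield

$$\sum_j|G_{1j}|_r^2\le L+o(1),\qquad \sum_j|G_{2j}|_{r+1}^2\le C/h .$$

The last factor in (A.7), including $1/(2\pi)$, tends to $\kappa c_r$ by (A.1) and dominated convergence. It remains bounded when $r$ is replaced by $r+1$.

We have $r'\ge r>5/2$, $\lambda_jz_j\le1$ and $z_j\ge\kappa'$. In particular, $(2r-1)/(2r'-3)<2$. Hence

$$\lambda_jz_jh_j^{2r-3}\le h^{2r-3},\qquad \lambda_j^2h_j^{2r-1}\le Ch^{2r-1}.$$

The second inequality gives $\sum_{j<k}\lambda_j^2B_{h_j}(G_{2j})^2\le Ch^{2r-2}=o(T)$.

By Lemma 3, the bias of coefficient $j<k$ is

$$-(1-\lambda_j)\theta_j+\lambda_jB_{h_j}(G_{1j})+\lambda_jB_{h_j}(G_{2j})+\lambda_j\langle e,\psi_j\rangle .$$

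By (2.1), the numbers $(1-\lambda_j)/z_j$ and $\kappa'\lambda_j/z_j$ sum to one. The Cauchy–Schwarz inequality therefore gives

$$\begin{aligned}\{(1-\lambda_j)|\theta_j|+\lambda_j|B_{h_j}(G_{1j})|\}^2&\le(1-\lambda_j)z_j\theta_j^2+\frac{\lambda_jz_j}{\kappa'}B_{h_j}(G_{1j})^2\\&\le(j/k)^{2s}\theta_j^2+(1+o(1))\,c_rh^{2r-3}|G_{1j}|_r^2 .\end{aligned}$$

For $j\ge k$, the squared bias is $\theta_j^2\le(j/k)^{2s}\theta_j^2$. Summing and using (A.3), the norm of the bias is at most

$$(1+o(1))\{T/(2s)+qT\}^{1/2}+\|e\| .$$

*Variance.* Uniformly in $j<k$, we have $\lambda_j^2h_j^{-3}=h^{-3}\{\Phi(j/k)+o(1)\}$. Also, $v/(pa^2\ell^3)=(1+o(1))\sigma^2$. By Lemma 3, (A.1), (A.4) and (A.3), the integrated variance is at most

$$(1+o(1))\frac{(1-\kappa)c_rJD(P)k}{|\mathcal T_\nu|h^3}=(1+o(1))\frac{nT}{|\mathcal T_\nu|}.$$

The result follows from $T/(2s)+qT+T=R_n(P)$ and (A.6). □

*Proof of Theorem 2.* Write $R_n=R_n(P)$. Conditionally on the preliminary block, let $\mathcal E_\nu=\{E\|m^{(\nu)}-m\|^2\}^{1/2}$. When the event in Lemma 4 fails, the error of $m^{(\nu)}$ is still at most $2\eta$. Lemmas 4 and 5 and Minkowski's inequality thus give

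$$\mathcal E_\nu\le(1+o(1))(nR_n/|\mathcal T_\nu|)^{1/2}+C\eta^\alpha\mathcal E_{\nu-1}+C\delta_n .$$

Since $1-\kappa=1/(1+q)>1/\Lambda$, we have $\delta_n=o(R_n^{1/2})$. Iterating over the first $N-1$ rounds gives

$$\mathcal E_{N-1}\le CNR_n^{1/2}+(C\eta^\alpha)^{N-1}\le CNR_n^{1/2}.$$

In the last round, $|\mathcal T_N|=n(1-o(1))$, and $N\eta^\alpha\to0$. Hence $\mathcal E_N\le(1+o(1))R_n^{1/2}$.

If (A.5) fails, the squared loss is at most $(N+1+A)^2$. This event contributes $O(N^2n^{-2})=o(R_n)$ to the risk. □

### A.3. The lower bound

*Proof of Theorem 1.* Let $(A_0,\alpha_0)$ be constants for which $P_0$ satisfies Condition 2. In this proof, $p,v,a,\sigma,D,T$ refer to $P_0$. Take $k=k_n$, $h=h_n$ and $\ell=a^{2/(2r-3)}$, and define $\lambda_j,z_j,h_j$ by (2.2). Fix $0<\zeta<1/4$. Multiplicative constants may depend on $\zeta$.

*Step 1: The prior.* Let $\mathcal J=\{j:\zeta k\le j\le(1-\zeta)k\}$. For $j\in\mathcal J$, put

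$$\tau_j^2=\frac{c_r\lambda_j}{nh_j^3z_j}=\frac{c_r}{nh^3}\lambda_j^{1+q}z_j^{q-1}.$$

Then $h_j\asymp h$ and $\tau_j^2\asymp T/k$. Choose $w$ from Condition 1(c) for $\sigma$ and $\zeta$.

By (A.1), the odd function $-K_r'/c_r$ has derivative one at zero. Its squared $L^2$ norm is $(1-\kappa)/c_r$, and its squared seminorm $|\cdot|_r^2$ is $\kappa/c_r$. Approximating it in $H^r$, we obtain an odd $U\in C_c^\infty(\mathbb R)$ with

$$U'(0)=1,\qquad \int U^2\le(1+\zeta)\frac{1-\kappa}{c_r},\qquad |U|_r^2\le(1+\zeta)\frac\kappa{c_r}.$$

For $\xi\in\mathbb R^{\mathcal J}$, define

$$S_\xi(t,x)=w(x)\sum_{j\in\mathcal J}\xi_j\tau_j\psi_j(x)\,h_jU(t/h_j),\qquad m_\xi=S_\xi'(0,\cdot)=w\sum_{j\in\mathcal J}\xi_j\tau_j\psi_j .$$

Let $\gamma=h^{(r-5/2)/2}$, so that $T/h^2\asymp\gamma^4$. Introduce three seminorms by

$$V_1(\xi)^2=\frac1Q\sum_ii^{2s}\langle m_\xi,\psi_i\rangle^2,\qquad V_2(\xi)^2=\frac1L\int|S_\xi(\cdot,x)|_r^2dx,\qquad V_3(\xi)=\frac{\|S_\xi''\|_\infty}\gamma .$$

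Orthonormality, Condition 1(c) and (A.3) give

$$V_1(\xi)+V_2(\xi)\le Ck^{-1/2}|\xi|,\qquad V_3(\xi)\le C\gamma|\xi|, \tag{A.8}$$

where $|\xi|$ is the Euclidean norm. Thus $V=\max(V_1,V_2,V_3)$ has Lipschitz constant $o(1)$.

By smoothly truncating the square root of a normal density, choose an even $\varphi\in C_c^\infty(\mathbb R)$ with

$$\int\varphi^2=1,\qquad \int t^2\varphi(t)^2dt\le(1-\zeta)^3,\qquad 4\int(\varphi')^2\le(1-\zeta)^{-4}.$$

First let the $\xi_j$ be independent with density $\varphi^2$. Condition 1(c), (2.1) and (A.2)–(A.4) yield

$$EV_1^2\le\frac{(1-\zeta)^3+o(1)}Q\,k^{2s}\,\frac{c_rkD}{nh^3}\int_0^1(1-\lambda)\lambda^{1+q}z^q\,dt=(1-\zeta)^3+o(1),$$

$$EV_2^2\le\frac{(1-\zeta)^3(1+\zeta)+o(1)}{Lh^{2r-3}}\,\frac\kappa{c_r}\,\frac{c_rkDJ}{nh^3}\le(1-\zeta)^2+o(1).$$

Both $V_1^2$ and $V_2^2$ are quadratic forms in independent, centred, bounded variables. By (A.8), their matrices have squared Frobenius norm $O(1/k)$, so their variances tend to zero.

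At each point, $S_\xi''$ is a sum of independent centred terms whose squared ranges sum to $O(\gamma^4)$. It vanishes for $|t|>Ch$, and its Lipschitz constant is polynomial in $n$. Hoeffding's inequality on a grid of polynomial size gives $\|S_\xi''\|_\infty\le N\gamma^2$ with probability tending to one. Hence $V\le1-\zeta/2$ with probability tending to one.

Now define the prior density

$$\pi(\xi)\propto\chi(\xi)^2\prod_j\varphi(\xi_j)^2,\qquad \chi=\min\Big\{1,\frac4\zeta\Big(1-\frac\zeta4-V\Big)_+\Big\}.$$

Its normalizing constant tends to one. On its support, $V\le1-\zeta/4$ and $\max_j|\xi_j|\le C$. The function $\sqrt\pi$ is Lipschitz with compact support. Since $\chi\le1$ and $\chi$ has Lipschitz constant $o(1)$, we have, uniformly in the direction $u\in\mathbb R^{\mathcal J}$,

$$4\int(\partial_u\sqrt\pi)^2\le\{(1-\zeta)^{-4}+o(1)\}|u|^2 . \tag{A.9}$$

*Step 2: Densities with mode exactly $m_\xi$.* Fix an odd $U_0\in C_c^\infty(\mathbb R)$ with $U_0(t)=t$ on $[-1,1]$. For $V(\xi)<1$, set

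$$F_\xi(y,x)=a(x)\ell(x)S_\xi(y/\ell(x),x),\qquad \Delta_\xi(x)=g_0'(m_\xi(x)\mid x)+F_\xi'(m_\xi(x),x),$$

$$f_\xi(y\mid x)=g_0(y\mid x)+F_\xi(y,x)-\Delta_\xi(x)\,hU_0(y/h).$$

The choice of $\ell$ gives $|F_\xi(\cdot,x)|_r=|S_\xi(\cdot,x)|_r$. Since $S_\xi$ vanishes for $|t|>Ch$ and $V_3<1$, we have $|F_\xi''|\le C\gamma$ and $|m_\xi|\le C\gamma h$. Moreover, $F_\xi'(0,x)=a(x)m_\xi(x)$ and $g_0'(0\mid x)=0$. Therefore

$$\Delta_\xi=\int_0^{m_\xi}\{g_0''(t\mid x)+a(x)+F_\xi''(t,x)\}\,dt,\qquad |\Delta_\xi|\le C(h^{\alpha_0}+\gamma)|m_\xi| . \tag{A.10}$$

The perturbation $f_\xi-g_0$ is odd in $y$ and supported in $|y|\le Ch$. Its second derivative is $O(\gamma)$. On this interval, $f_\xi=(1+o(1))v>0$. Hence $f_\xi$ is a conditional density. Since $|m_\xi|\le h$, it satisfies $f_\xi'(m_\xi(x)\mid x)=0$ exactly.

There is $t_0\in(0,1)$, depending only on $(A_0,\alpha_0)$, such that $f_\xi''\le-1/A_0$ on $[-t_0,t_0]$. For $|y|>t_0$,

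$$f_\xi(y\mid x)=g_0(y\mid x)\le g_0(0\mid x)-t_0^2/A_0\le f_\xi(m_\xi(x)\mid x)-t_0^2/A_0,$$

where we used $f_\xi(0\mid x)=g_0(0\mid x)$. Thus $m_\xi$ is the global mode, and the separation in Condition 2 holds for $A\ge2A_0/t_0^2$. Put $g_\xi(t\mid x)=f_\xi(t+m_\xi(x)\mid x)$ and $P_\xi=(p,m_\xi,g_\xi)$.

*Step 3: Membership in $\mathcal P$.* Let $\xi$ lie in the support of $\pi$. Condition 4 holds because $V_1\le1$.

For Condition 3, write

$$g_\xi-g_0=F_\xi(\cdot+m_\xi)-\Delta_\xi hU_0\Big(\frac{\cdot+m_\xi}h\Big)+\{g_0(\cdot+m_\xi)-g_0\},$$

and measure each term by $(\int|\cdot|_r^2dx)^{1/2}$. The first is at most $(1-\zeta/4)\sqrt L$. The second is $Ch^{3/2-r}\|\Delta_\xi\|=o(1)$, by (A.10) and $\|m_\xi\|^2\le CT\asymp h^{2r-3}$. The square of the third is at most

$$\frac1{2\pi}\iint|\omega|^{2r}|\mathcal Fg_0(\omega\mid x)|^2\min(4,\omega^2h^2)\,d\omega\,dx=o(1).$$

So Condition 3 holds.

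It remains to check boundedness and Hölder continuity. The functions $m_\xi$ and $g_\xi^{(i)}-g_0^{(i)}$, $i=0,1,2$, are uniformly $O(n^{-c_1})$. Their $\alpha_0$-Hölder constants are $O(n^{c_2})$. Here $c_1,c_2>0$ depend only on $s,r,\alpha_0$ and the basis, and not on $\zeta$.

By the inequality $\min(x,y)\le x^{1-\vartheta}y^\vartheta$, their $\vartheta\alpha_0$-Hölder constants are $O(n^{-c_1+\vartheta(c_1+c_2)})$. These tend to zero when $\vartheta\alpha_0\le\alpha_*:=\alpha_0c_1/\{2(c_1+c_2)\}$. For $\alpha\le\alpha_0$, the functions $p$ and $g_0^{(i)}$ are $\alpha$-Hölder with constant $2A_0$. Thus $P_\xi\in\mathcal P$ for $\alpha\le\alpha_*$ and $A\ge A_*:=3A_0/t_0^2$. The same uniform bounds give $R_n(P_\xi)=(1+o(1))\Lambda T$.

*Step 4: Fisher information.* The density $f_\xi$ is continuously differentiable in $\xi$. It depends on $\xi$ only on an interval where it is bounded away from zero. For a direction $u$,

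$$\partial_uf_\xi=F_u-(\partial_u\Delta_\xi)\,hU_0(\cdot/h),$$

$$\partial_u\Delta_\xi=\{g_0''(m_\xi\mid x)+a+F_\xi''(m_\xi,x)\}m_u+\int_0^{m_\xi}F_u''(t,x)\,dt .$$

Write $|u|_\tau^2=\sum_ju_j^2\tau_j^2$. Orthonormality gives $\|m_u\|^2\le C|u|_\tau^2$ and $\iint(F_u'')^2\le C|u|_\tau^2/h$. The expression in braces is uniformly $o(1)$, and $|m_\xi|\le C\gamma h$. By the Cauchy–Schwarz inequality, $\|\partial_u\Delta_\xi\|^2=o(|u|_\tau^2)$. The second term of $\partial_uf_\xi$ therefore has squared $L^2$ norm $o(h^3|u|_\tau^2)$.

For the first term, use $pa^2\ell^3/v=\sigma^{-2}$, the bound $|w|\le\sigma$, and orthonormality:

$$\iint\frac pvF_u^2\,dy\,dx=\iint\sigma^{-2}S_u^2\,dt\,dx\le\sum_ju_j^2\tau_j^2h_j^3\int U^2 .$$

Thus, uniformly in $\xi$ and $u$, the information in the sample satisfies

$$\mathcal I_\xi(u):=n\iint\frac{(\partial_uf_\xi)^2}{f_\xi}\,p\,dy\,dx\le(1+\zeta+o(1))\sum_ju_j^2\frac{(1-\kappa)\lambda_j}{z_j}. \tag{A.11}$$

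*Step 5: The Bayes risk.* We use the van Trees inequality [23] in the following form. For any statistic $\check\mu$ and vectors $\beta,u$,

$$\int E_{P_\xi}(\check\mu-\beta^\top\xi)^2\pi(\xi)\,d\xi\ge\frac{(\beta^\top u)^2}{\int\mathcal I_\xi(u)\pi(\xi)\,d\xi+4\int(\partial_u\sqrt\pi)^2}.$$

It follows from integration by parts in $\xi$ and the Cauchy–Schwarz inequality. The required regularity was checked in Steps 1 and 4.

By (2.1), $1+(1-\kappa)\lambda_j/z_j=1/z_j$. Hence (A.9) and (A.11) bound the denominator by $\{(1-\zeta)^{-4}+o(1)\}\sum_ju_j^2/z_j$.

For each $x$, take $\check\mu=\check m(x)$, $\beta_j=\tau_jw(x)\psi_j(x)$ and $u_j=z_j\beta_j$. Then $\beta^\top\xi=m_\xi(x)$. Integrating over $x$ and using (A.4), we obtain

$$\begin{aligned}\int E_{P_\xi}\|\check m-m_\xi\|^2\pi(\xi)\,d\xi&\ge\{(1-\zeta)^4-o(1)\}\sum_{j\in\mathcal J}z_j\tau_j^2\|w\psi_j\|^2\\&\ge\{(1-\zeta)^5-o(1)\}\,\frac{c_rkD}{nh^3}\int_\zeta^{1-\zeta}\lambda^{1+q}z^q\,dt .\end{aligned}$$

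By (A.2) and (A.3),

$$\frac{c_rkD}{nh^3}\int_0^1\lambda^{1+q}z^q\,dt=\Lambda T .$$

By Step 3, the prior is supported on laws in $\mathcal P$ with design density $p_0$ and $R_n(P_\xi)=(1+o(1))\Lambda T$. Letting $n\to\infty$ and then $\zeta\to0$ completes the proof. □

### A.4. The oracle inequality

*Proof of Theorem 3.* Condition on the training blocks. By Lemmas 2 and 4, with probability at least $1-(N+1)n^{-2}\ge1-1/n$, both (A.5) and the conclusion of Lemma 4 hold in every round.

Let $d_\nu$ be the $L^2$ error of the candidate selected in round $\nu$, and put $d_0=\|\bar m-m\|\le\eta$. Projection does not increase the error, so

$$d_\nu\le\min_i\|m_i-m\|+C\delta_n+C\eta^\alpha d_{\nu-1}.$$

Consequently,

$$d_N\le\frac{\min_i\|m_i-m\|+C\delta_n}{1-C\eta^\alpha}+(C\eta^\alpha)^N .$$

The last term is at most $1/n$, and $(1-\kappa)/2=(2r-3)/(4r)$. This proves the inequality.

For the converse, let $h=n^{-1/(2r)}$ and $\delta=ch^{r-3/2}=cn^{-(2r-3)/(4r)}$. Compare $P_0$ with the law $P_1$ that has design density $p_0$ and conditional density

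$$f_1(y\mid x)=g_0(y\mid x)-g_0'(\delta\mid x)\,hU_0(y/h).$$

The perturbation is odd, is supported in $|y|\le Ch$, and has second derivative $O(h^{r-5/2})$. Also, $f_1'(\delta\mid x)=0$. The arguments of Steps 2 and 3 show that $P_1$ has the constant modal function $\delta$ and satisfies Condition 2 for large $A$ and small $\alpha$. Its error density is at distance at most $Cc+o(1)$ from $g_0$ in the seminorm of Condition 3. That condition therefore holds for small $c$.

Finally, $\chi^2(P_1,P_0)\le C\delta^2h^3=Cc^2/n$. For small $c$, the total variation distance between the two $n$-fold product laws is at most $1/2$. Any rule choosing between the candidates $0$ and $\delta$ must then err with probability at least $1/4$ under one of the two laws. □
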